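\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\eqv}{\rightleftarrows}

\begin{document}
\title{Graph-Walking Program Mining Is PSPACE-Complete on Paths:\\ A Dichotomy for Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Graph-Walking Program Mining on Paths}
\institute{}
\maketitle

\begin{abstract}
A graph-walking program describes how one vertex set is connected to another by listing the features to be followed at each step.
We show that deciding whether an exact program exists is $\PSPACE$-complete on an undirected path with two colours and two target vertices, and that the shortest program can have length $2^{\Omega(n)}$.
With one target the problem is $\NP$-complete.
For any fixed number $k\geq2$ of colours, it follows that exact mining on a subgraph-closed class of networks either takes linear time or is $\PSPACE$-complete.
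We also prove that the product homomorphism problem, which underlies the fitting of conjunctive queries to examples, is $\PSPACE$-complete on oriented paths.
\end{abstract}

\section{Introduction}

Networks that arise from data are usually sparse, and many hard problems become easy on graphs that resemble trees.
It is natural to hope that this also holds for explaining the connection between two groups of vertices.
Belcak and Wattenhofer~\cite{BW} formalised such explanations as \emph{graph-walking programs} and gave two algorithms for mining them.
They noted that the running time varies strongly with the network, and expected structured networks to be much easier than the worst case.
We ask which shapes of network make mining easy.

For an illustrative example, consider a corridor of nine rooms coloured
\[
0\;1\;1\;1\;1\;\underline{0}\;1\;1\;0 .
\]
An agent starts in the underlined room.
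Whenever a colour is called out, it moves to all neighbouring rooms of that colour at once.
The program $110$ brings it to the right end alone, and $11110$ brings it to both ends.
No program brings it to the left end alone, because every walk through the four $1$s on the left can be imitated by pacing between the two $1$s on the right.
We will see that this asymmetry suffices to carry out arbitrary computations.

Formally, let $G$ be a vertex-coloured directed graph on $n$ vertices, and let $S,T$ be non-empty vertex sets.
An undirected edge stands for two opposite arcs.
A \emph{colour program} $p=c_1\cdots c_\ell$ is a sequence of colours.
A \emph{toset program} may instead use conjunctions and disjunctions of comparisons on totally ordered features.
We take every vertex to have a full feature vector and regard this vector as its colour, so a toset instruction amounts to a set of colours.
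A walk $v_0\cdots v_\ell$ \emph{follows} $p$ if $v_0\in S$ and $v_s$ satisfies $c_s$ for all $s\geq1$.
Let $E_p(S)$ be the set of last vertices of these walks.
The program is \emph{feasible} if $\emptyset\neq E_p(S)\subseteq T$, and \emph{exact} if $E_p(S)=T$.

On any network, a shortest feasible or exact program never repeats a set of vertices.
It therefore has length below $2^n$, and its existence can be decided in nondeterministic space $O(n)$, hence in $\PSPACE$.
We prove the following.
\begin{enumerate}
\item On two-coloured undirected paths with $|T|=2$, exact mining is $\PSPACE$-complete, needs linear space, and may need programs of length $2^{\Omega(n)}$. This holds for colour and toset programs (Theorems~\ref{thm:two} and~\ref{thm:toset}).
\item Two targets are necessary for this. On undirected paths, shortest feasible programs, and thus shortest exact programs for one target, have length at most $n^2$. Deciding their existence is $\NP$-complete (Theorem~\ref{thm:one}).
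\item Fix $k\geq2$ colours and a subgraph-closed class of graphs, or a hereditary class that excludes a biclique. If its paths have bounded length, mining takes linear time. Otherwise exact mining is $\PSPACE$-complete (Theorem~\ref{thm:dichotomy}).
\item Deciding whether a product of oriented paths maps homomorphically to an oriented path is $\PSPACE$-complete. So fitting path-shaped examples remains hard when arbitrary conjunctive queries are allowed (Theorem~\ref{thm:product}).
\end{enumerate}
The mining problems are stated in~\cite{BW} to be in $\NP$, by an argument that verifies a given program but does not bound its length.
For exact programs the statement fails already on paths, unless $\NP=\PSPACE$.

The difficulty is that a path has no junctions at which to make choices and no directions with which to prevent a step from being undone.
Our choices come from the two walks that must reach the two targets.
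Each lives on a line, but together they move in a grid, where they can spell out an arbitrary word without ever retracing a joint step.
Other walks, which no program can stop while those two survive, check that the word is a computation.

We review related work (Section~\ref{sec:related}), treat colour programs (Section~\ref{sec:colour}) and toset programs (Section~\ref{sec:toset}) on paths, derive the dichotomy (Section~\ref{sec:sparse}), and turn to conjunctive queries (Section~\ref{sec:cq}).

\section{Related Work}\label{sec:related}

Three areas bear on our question: automata theory, the combinatorics of walks on words, and the fitting of queries to examples.

On unrestricted directed graphs, exact mining is a form of subset reachability, which is $\PSPACE$-complete even for deterministic automata over two letters~\cite{BV}.
Our description of incorrect computations by patterns with gaps is that of Meyer and Stockmeyer~\cite{MS}.
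Hardness results are known for restricted automata too, such as partially ordered ones~\cite{KMT}.
These constructions use directed transitions and branching, neither of which is available to us.
A contrast between path-like and shallow graphs was found for reconfiguration problems by Wrochna~\cite{Wrochna}.

Aslam and Rivest~\cite{AR} infer a labelled path from a walk by contracting a forward, backward and forward traversal to a single one; see also~\cite{NHYS,PH}.
We use their contraction for the upper bound in Theorem~\ref{thm:one}.
Inferring a shortest path from several partial walks is $\NP$-complete~\cite{MM}, and matching a given string by a walk on an undirected path has a conditional quadratic lower bound~\cite{EMTG}.
In these problems the labels of the walks are given, whereas we search for them.

Fitting a conjunctive query to examples is governed by the product homomorphism problem.
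It is $\mathsf{NEXPTIME}$-complete~\cite{Willard}, even for directed graphs~\cite{CD}, and its variants for tree-like queries are $\mathsf{EXPTIME}$-complete~\cite{BR,CDFL}.
Closest to Theorem~\ref{thm:product} is the work of ten Cate, Funk, Jung and Lutz~\cite{CFJL}, who prove $\NP$-hardness of fitting on labelled tree-shaped examples for every class of conjunctive queries containing their path queries.
We know of no earlier $\PSPACE$-hardness result for mining on undirected paths or for products of oriented paths.

Finally, oriented paths have a rich homomorphism order~\cite{HN}.
Encoding a set by the positions of zigzags, as in Lemma~\ref{lem:ramps}, is a known device; see for example~\cite{BDJN}.
The product of two paths over their heights is familiar from the mountain climbing problem~\cite{GPY}.

\section{Simple Colour Programs on Paths}\label{sec:colour}

\subsection{Preliminaries}

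\begin{definition}[Graded Graph]
A graded graph is an undirected graph whose vertices have integer heights, the heights of neighbours differing by exactly $1$.
A vertex of height $h$ lies in layer $\lfloor h/2\rfloor$ and has colour $\lfloor h/2\rfloor \bmod 2$.
\end{definition}

Our start vertices will always have height $0$.
Since heights $h-1$ and $h+1$ have different colours, a colour program determines the sequence of heights of any walk that follows it.
We call this sequence its \emph{trajectory}.
Conversely, every sequence that starts at $0$ and moves by $\pm1$ is the trajectory of a colour program.

For graded graphs, write $A\to B$ if some map from $A$ to $B$ preserves edges and heights, and $A\eqv B$ if $A\to B$ and $B\to A$.
The product $A\otimes B$ consists of the pairs of vertices of equal height, two pairs being adjacent if they are adjacent in both coordinates.
Two walks with the same heights, one in $A$ and one in $B$, form a walk in $A\otimes B$.

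\begin{definition}[Ramp]
Let $K=\{1,\dots,r\}$ be a set of keys and let $H=2r+3$.
For $X\subseteq K$, the ramp $R(X)$ is obtained from the straight path with heights $0,1,\dots,H$ as follows.
For each $a\in X$, the edge inside layer $a$ is replaced by a fold, that is, a path with heights $2a,\,2a+1,\,2a,\,2a+1$.
\end{definition}

Only the two ends of a ramp have height $0$ or $H$.

\begin{lemma}[Ramps]\label{lem:ramps}
$R(X)\to R(Y)$ iff $Y\subseteq X$. Moreover, $R(X)\otimes R(Y)\eqv R(X\cup Y)$.
\end{lemma}

\begin{proof}
If $Y\subseteq X$, collapse each fold in $X\setminus Y$ onto an edge.
Conversely, a map $R(X)\to R(Y)$ is a walk from one end of $R(Y)$ to the other.
It makes at least three steps inside layer $a$ for each $a\in Y$, so $a\in X$.

It follows that $R(X\cup Y)\to R(X)\otimes R(Y)$.
For the other direction, take a pair $(u,v)$ in layer $a$.
If $a\in X$, send it to the vertex that has the same place in fold $a$ as $u$.
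If $a\in Y\setminus X$, do the same with $v$.
Otherwise send it to the only vertex of its height.
Edges inside a layer are preserved.
So are edges between layers, since in every ramp the only such edge joins the last vertex of one layer to the first vertex of the next. \qed
\end{proof}

\subsection{Guarded Systems}

We design our instances in the following intermediate model.

\begin{definition}[Guarded System]
A guarded system is a disjoint union of paths, each with at least one edge.
Its vertices are called nodes and are alternately low and high.
Each edge $e$ has a guard $g(e)\subseteq K\setminus\{r\}$, and edges with empty guard are called traps.
There is a set $S$ of low start nodes and a set $T$ of high target nodes.
No target is an end of a trap.
\end{definition}

\begin{definition}[Schedule]
A schedule is a sequence $X_0,\dots,X_{m-1}$ of subsets of $K\setminus\{r\}$.
Initially there is a token on each start node.
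In round $t$, an edge $e$ is open if $g(e)\subseteq X_t$, and every token is replaced by tokens at the far ends of all open edges at its node.
The schedule is exact if the tokens finally occupy precisely $T$.
\end{definition}

The \emph{realisation} of a system is the following two-coloured path.
Attach to both ends of each component a \emph{barrier}, an edge with guard $K$.
Put the components in a row and join consecutive barriers by one or two new traps, so that low and high nodes still alternate.
Continue the two outermost barriers by one or two traps, so that both ends are low.
Finally, replace every edge $e$ by $R(g(e))$, with its low node at height $0$.
The realisation has $O(r)$ vertices per edge of the system.

A program on the realisation can do more than a schedule.
It may climb part of a ramp and turn back, thereby removing tokens without moving the others.
The next definition identifies tokens that cannot be removed in this way.

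\begin{definition}[Escort]
A node holds a key if the key belongs to the guard of every edge at that node.
Let $u_0\cdots u_m$ and $u'_0\cdots u'_m$ be walks from $S$ in the system, possibly equal.
A walk $w_0\cdots w_{m'}$ from $S$ with $m'\leq m$ is escorted by them if, for each $t<m'$, every key in $g(w_tw_{t+1})$ is held by $u_t$ or by $u'_t$.
The pair is safe if no escorted walk reaches an end of a trap.
\end{definition}

\begin{lemma}[Realisation]\label{lem:real}
The following hold for a guarded system and its realisation.
\begin{enumerate}
\item If there is an exact schedule, there is an exact colour program.
\item Let $p$ be a colour program such that $E_p(S)$ contains no vertex of the ramp of a trap. Take two walks that follow $p$ and end at nodes. Then the system has a safe pair of walks of length at most $|p|$ with the same first and last nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
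1. Let the trajectory ascend as $R(X_0)$, descend as $R(X_1)$, ascend as $R(X_2)$, and so on.
Inside each piece the heights lie strictly between $0$ and $H$, so a walk following the piece crosses a single ramp.
By Lemma~\ref{lem:ramps}, piece $t$ can cross the ramp of $e$ iff $g(e)\subseteq X_t$.
In particular it cannot cross a barrier.
So the program reproduces the schedule.

2. The trajectory $f$ of $p$ stays in $[0,H]$.
The ramp of a trap is straight, so a walk that reaches it while following a prefix of $p$ can follow the rest of $p$ on it.
Hence no such walk exists.

Put $\tau_0=0$.
Given $\tau_t$, let $\tau_{t+1}$ be the first later time at which $f$ takes the other of the values $0,H$.
Let $\tau_m$ be the last time so defined.
A walk that is at node $u$ at time $\tau_t$ stays on the ramps at $u$ until time $\tau_{t+1}$, when it is at a neighbouring node.
After $\tau_m$ it cannot reach another node.
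The positions of our two walks at the times $\tau_t$ thus form walks $u_0\cdots u_m$ and $u'_0\cdots u'_m$ with the required ends.
They cross no barrier, because the far end of a barrier lies on a trap.

Let $X$ and $X'$ be the sets of keys held by $u_t$ and $u'_t$.
By Lemma~\ref{lem:ramps}, the union of the ramps at $u_t$, including any barrier, maps to $R(X)$, and likewise for $u'_t$.
So between $\tau_t$ and $\tau_{t+1}$ our two walks give a walk in $R(X)\otimes R(X')$.
This product maps to $R(Y)$ for every $Y\subseteq X\cup X'$.
Hence that part of $f$ can be followed from end to end on the ramp of any edge whose guard lies in $X\cup X'$.
Node $w_t$ of an escorted walk has height $f(\tau_t)$, so these pieces join into a walk that follows a prefix of $p$.
By the first paragraph, it does not reach a trap. \qed
\end{proof}

\subsection{Two Targets}\label{sec:two}

Fix a nondeterministic one-tape machine $M$ that never leaves the cells of its input.
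Every language in nondeterministic linear space is accepted by such a machine once the first and last input letters are marked.

A \emph{pattern} over an alphabet $\Gamma$ is a word over $\Gamma\cup\{?\}$, possibly followed by an end marker $\dashv$.
The symbol $?$ matches every letter of $\Gamma$.
Given a word $u$ and a set $F$ of patterns, call $w\in\Gamma^*$ \emph{admissible} if no occurrence of a pattern of $F$ in $uw{\dashv}$ ends after $u$.

\begin{lemma}[Computations as Patterns, after~\cite{MS}]\label{lem:patterns}
There is an alphabet $\Gamma$ with the following property.
From an input $x$ of length $N\geq1$ one can compute in logarithmic space a word $u\in\Gamma^{N+2}$ and a set $F$ of $O(1)$ patterns of length at most $N+3$ such that $M$ accepts $x$ iff an admissible word exists.
If $w$ is admissible, $M$ has an accepting run on $x$ of at most $|w|$ steps.
\end{lemma}

\begin{proof}
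Assume that the first move of $M$ is forced and that $M$ idles instead of halting.
Write a configuration as $N$ letters, where the letter under the head also records the state and the transition to be taken next.
A run has the transcript $\#C_0\#C_1\#\cdots$, and we put $u=\#C_0\#$.

If $abc$ is a factor of a transcript, it determines the letter $N+1$ places after $b$, except for the choice of the next transition when that letter carries the head.
Put $abc\,?^{N-1}d$ into $F$ for each letter $d$ that violates this rule.
By induction on its length, $uw$ avoids these patterns iff it is a prefix of a transcript.
Also put $b{\dashv}$ into $F$ for each letter $b$ that does not record an accepting state. \qed
\end{proof}

We now build a guarded system from $u$ and $F$.
Write $\Gamma=\{1,\dots,q\}$, $\mu=2q+2$ and $\lambda=2\mu$.
In every component the nodes are consecutive integers, and the even ones are low.

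\paragraph{The clock and the dial.}
The \emph{clock} has nodes $-3,\dots,\mu$.
Its edge $\{i,i+1\}$ has guard $\{\alpha_i,\alpha_{i+1},\sigma\}$, except that $\{-3,-2\}$ lacks $\sigma$.
The \emph{dial} has nodes $-1,0,1,2$, and its edge $\{j,j+1\}$ has guard $\{\beta_j,\beta_{j+1}\}$.
Here $\sigma$ and all $\alpha_i,\beta_j$ are distinct keys.
Node $0$ of each is a start node.
The two targets are node $-3$ of the clock and node $1$ of the dial.

\paragraph{Code words.}
A \emph{position} is a pair $(i,j)$ of a clock node and a dial node of equal parity.
A step changes both coordinates by one.
Let $o=(0,0)$.
The \emph{code word} $Z(\gamma)$ of $\gamma\in\Gamma$ is the sequence of positions $(i_t,j_t)$, $0\leq t<\lambda$, with
\[
i_t=\min(t,\lambda-t),\qquad
j_t=\begin{cases}
1&\text{for odd }t<\mu,\\
-1&\text{for odd }t>\mu,\\
2&\text{for }t=2\gamma,\\
0&\text{for all other even }t.
\end{cases}
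\]
The \emph{itinerary} of a word $w=w_1\cdots w_l$ is
\[
Z(w_1)\cdots Z(w_l)\;\;o\,(-1,1)\,(-2,0)\,(-3,1).
\]
We call its last four positions the \emph{exit}.
The position $o$ occurs only at the beginning of a code word or of the exit.
Whenever the clock turns round, the dial passes between $1$ and $-1$.
Thus every itinerary $z_0z_1\cdots$ satisfies
\begin{equation}\label{eq:noreturn}
z_{t+2}\neq z_t .
\end{equation}

\paragraph{Probes.}
A \emph{test} is a position $(i,j)$, with keys $\alpha_i,\beta_j$, or a partial position $(i,*)$, with key $\alpha_i$.
A position \emph{passes} a test if it agrees with the specified coordinates.
Let $Z(?)$ consist of the tests $(i_t,*)$ for $0\leq t<\lambda$, except that for $t\in\{0,\mu-1,\lambda-1\}$ we use the full position, which is common to all code words.
Let $Z(\dashv)=o\,(-1,*)$.
Extend $Z$ to patterns by concatenation.
The \emph{probes} are the following sequences of tests.
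\begin{itemize}
\item \emph{Pattern probes:} $Z(\pi)$ for each $\pi\in F$.
\item \emph{Format probes:} each $yz$ that is not a prefix of any $Z(\gamma)o$ and does not match $Z(\dashv)$, where $y$ is a non-empty prefix of a code word and the position $z$ is one step from the end of $y$.
\end{itemize}
Every probe $\varphi_0\cdots\varphi_{d-1}$ begins with $o$, and the coordinates of $\varphi_v$ have the parity of $v$.

Each probe gets a component with nodes $-1,0,\dots,d+1$.
The edge $\{-1,0\}$ has guard $\{\sigma\}$.
For $0\leq v<d$, the guard of $\{v,v+1\}$ consists of $\sigma$ and the keys of $\varphi_v$.
The edge $\{d,d+1\}$ is a trap.
Node $0$ is a start node.
In the component of $Z(\pi)$, node $\lambda l$ is also a start node whenever $1\leq l<|\pi|$ and the last $l$ letters of $u$ match the first $l$ symbols of $\pi$.

\begin{lemma}[Completeness]\label{lem:complete}
If an admissible word exists, the system has an exact schedule.
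\end{lemma}

\begin{proof}
Let $z_0\cdots z_m$ be the itinerary of an admissible word $w$.
Let $X_t$ be the union of the guards of the clock edge and the dial edge used between $z_t$ and $z_{t+1}$.
These are the only open edges of the clock and the dial in round $t$.
So each carries a single token, which ends on its target.

Consider a probe.
A token on node $v$ at time $t$ has $v\equiv t \pmod 2$.
By parity, for $0\leq v<d$ it advances only if $z_t$ passes $\varphi_v$.
Having advanced, it can go back in the next round only if $z_{t+2}$ also passes $\varphi_v$.

We claim that, until a trap is reached, no token on a positive node moves backwards.
In round $0$, moving backwards from a start node $\lambda l$ would require $z_1=(1,-1)$, whereas $z_1=(\pm1,1)$.
So the first backward move would directly follow an advance, with $z_t$ and $z_{t+2}$ passing the same test $\varphi_v$.
By~\eqref{eq:noreturn}, this test is partial.
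It is not $(-1,*)$, which is passed only once.
Hence it is at some offset $s\notin\{0,\mu-1,\lambda-1\}$ of a block $Z(?)$.
The token has advanced through this block from its first test $o$, so $z_t$ is at offset $s$ of a code word.
But then the clock does not turn at time $t+1$, and $z_{t+2}$ fails the test.
This proves the claim.

A token can therefore reach a trap only if a whole probe matches a factor of the itinerary, or the part of a probe after a start node $\lambda l$ matches a prefix.
Such a match begins at an occurrence of $o$.
For a format probe this is excluded by definition.
For $Z(\pi)$ it would give an occurrence of $\pi$ in $uw{\dashv}$ that ends after $u$.
So no trap is reached.
The last round lacks $\sigma$ and removes all tokens from the probes. \qed
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Suppose a walk in the clock and a walk in the dial form a safe pair of length $m$, and the first ends at $-2$ or $-3$.
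Then there is an admissible word of length at most $m$.
\end{lemma}

\begin{proof}
Let $z_0=o,z_1,\dots,z_m$ be the positions of the pair, and let $t^*<m$ be the first time at which the clock is at $-1$.
For $t\leq t^*$, the nodes of $z_t=(i,j)$ hold $\alpha_i$, $\beta_j$ and $\sigma$.

Suppose a probe matches a factor of $z_0\cdots z_{t^*}$.
The factor begins with $o$, hence at an even time.
The walk that oscillates on $\{-1,0\}$ until that time and then runs along the probe is escorted and reaches a trap.
This contradicts safety.
For the same reason, the part of a probe after a start node $\lambda l$ matches no prefix of $z_0\cdots z_{t^*}$.

Starting from an occurrence of $o$ before time $t^*$, take the longest factor $y$ that is a prefix of a code word, and let $z$ be the next position.
As $yz$ is not a format probe, it equals some $Z(\gamma)o$ or matches $Z(\dashv)$.
By induction, $z_0\cdots z_{t^*}=Z(w)\,o\,z_{t^*}$ for some $w\in\Gamma^*$.
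An occurrence of a pattern in $uw{\dashv}$ that ends after $u$ would give one of the matches just excluded.
So $w$ is admissible. \qed
\end{proof}

\begin{theorem}[Two Targets]\label{thm:two}
Consider two-coloured undirected paths on $n$ vertices with $|T|=2$.
\begin{enumerate}
\item Deciding whether an exact colour program exists is $\PSPACE$-complete.
\item Every language in nondeterministic linear space reduces to this problem in logarithmic space, with $n$ linear in the length of the input.
\item There are instances whose shortest exact program has length $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $M$ the system has $O(1)$ keys and $O(N)$ edges.
Its realisation has $O(N)$ vertices and can be written down in logarithmic space.
If $M$ accepts $x$, an exact program exists by Lemmas~\ref{lem:patterns}, \ref{lem:complete} and~\ref{lem:real}(1).

Conversely, let $p$ be exact.
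Apply Lemma~\ref{lem:real}(2) to walks ending at the two targets.
By Lemmas~\ref{lem:sound} and~\ref{lem:patterns}, $M$ accepts $x$ within $|p|$ steps.

This proves item~2.
Item~1 follows because the truth of quantified Boolean formulas can be decided in linear space.
For item~3, let $M$ count through all $N$-bit numbers before accepting. \qed
\end{proof}

By item~2 and the nondeterministic space hierarchy theorem, the problem cannot be decided in space $o(n)$, even nondeterministically.
This lower bound needs no complexity assumption.

\subsection{One Target}

When $|T|=1$, feasible and exact programs coincide.
In general, feasibility needs only one surviving walk, and a single walk on a path can be shortened.

\begin{theorem}[One Target]\label{thm:one}
On an undirected path with $n$ vertices, a shortest feasible colour program has length at most $n^2$.
Deciding whether one exists is $\NP$-complete, even with two colours and $|T|=1$.
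\end{theorem}

\begin{proof}
Let $v_0\cdots v_\ell$ follow a shortest feasible program $p$.
Cut $v_1\cdots v_\ell$ at its turning points into legs of lengths $d_1,d_2,\dots$.
Suppose an inner leg has $d_i\leq\min(d_{i-1},d_{i+1})$.
Then the walk traverses a subpath forwards, backwards and forwards.
Delete the last two traversals from the walk and from $p$, obtaining $p'$.
The shortened walk follows $p'$.
Any walk that follows $p'$ can follow $p$ by retracing the corresponding part twice.
So $\emptyset\neq E_{p'}(S)\subseteq E_p(S)$, a contradiction.

Hence $d_{i-1}\geq d_i$ implies $d_i>d_{i+1}$, and the lengths form a strictly increasing sequence followed by a strictly decreasing one.
Thus $\ell\leq1+n(n-1)\leq n^2$, and the problem is in $\NP$.

For hardness, take a 3-CNF formula on $x_1,\dots,x_N$ in which each clause has three distinct variables, listed in increasing order.
We build a guarded system.
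Its \emph{main path} has nodes $-2N-1,\dots,2N+1$, with start $0$ and target $2N+1$.
The guard of $\{i,i+1\}$ consists of $\alpha_i$, $\alpha_{i+1}$, and every $\sigma_j$ with $1\leq j\leq N$ and $|i|,|i+1|\leq2j$.

Each clause gets a path of seven edges: a \emph{room} followed by a \emph{lock} for each of its literals in order, and then a trap.
For a literal on $x_j$ the room has guard $\{\sigma_j\}$.
The lock has guard $\{\alpha_{-2j}\}$ if the literal is $x_j$, and $\{\alpha_{2j}\}$ if it is $\neg x_j$.
The nodes between a room and its lock are low, and the first of them is a start node.

Suppose the realisation has a feasible program.
Lemma~\ref{lem:real}(2) gives a walk from $0$ to $2N+1$ that is safe when paired with itself.
Let $t_j$ be the first time it is at $\pm2j$, and make $x_j$ true iff it is then at $2j$.
The times $t_j$ are even and increasing, and $\sigma_j$ is held at all times before $t_j$.
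If a clause were false, an escorted walk could, for each of its variables $x_j$, oscillate in the room until time $t_j$ and then cross the lock.
It would reach the trap.
So the assignment satisfies the formula.

Conversely, take a satisfying assignment, and put $\varepsilon_j=1$ if $x_j$ is true and $\varepsilon_j=-1$ otherwise.
Walk directly from $0$ to $3\varepsilon_1$, then to $5\varepsilon_2,\dots,(2N+1)\varepsilon_N$, and finally to $2N+1$.
Use the guards of the traversed edges as the schedule.
Let a clause have a true literal on $x_j$, and consider the first round that goes from $2j\varepsilon_j$ to $(2j+1)\varepsilon_j$.
The lock of this literal is closed up to and including that round.
In that round, all earlier edges of the clause are closed as well.
So the clause loses all its tokens.
The schedule is exact, and Lemma~\ref{lem:real}(1) applies. \qed
\end{proof}

\section{Simple Toset Programs on Paths}\label{sec:toset}

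With two feature values, a useful toset instruction is either a colour or a \emph{wildcard} that allows both colours.
Wildcards may bring the clock and the dial to different heights.
We add two gadgets that detect this.

\begin{theorem}[Toset Programs]\label{thm:toset}
Theorems~\ref{thm:two} and~\ref{thm:one} also hold for toset programs.
\end{theorem}

\begin{proof}
The colours along any walk that follows a feasible toset program form a feasible colour program.
So Theorem~\ref{thm:one} carries over.

For Theorem~\ref{thm:two}, modify the system of Section~\ref{sec:two}.
Replace $\sigma$ everywhere by two keys numbered $3$ and $7$.
Add three new keys numbered $1,5,9$ to every edge of the clock.
Lemmas~\ref{lem:complete} and~\ref{lem:sound} keep their proofs.
Let $G$ be the realisation.

For $a\in\{3,7\}$, the \emph{detector} $D_a$ is the ramp $R(\{a\})$, extended straight down to height $-4$ and straight up to height $H+4$.
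Join the bottom of one detector to each end of $G$ by a straight path of four edges.
Add the vertex of height $0$ of each detector to the start set.
The result is a path with $O(N)$ vertices and the same two targets.

Suppose $M$ accepts $x$.
The colour program obtained from Lemma~\ref{lem:complete} stays within $[0,H]$, so $D_a$ acts as an isolated edge with guard $\{a\}$.
Its token disappears in the last round, and the program is still exact.

Conversely, let $p=c_1\cdots c_\ell$ be an exact toset program.
Let $V$ and $V'$ follow $p$ to the targets in the clock and the dial.
Neither walk touches the ramp of a trap.
Otherwise its heights after the last such visit would lie in $[0,H]$, and copying them on that ramp would give an endpoint outside $T$.
So both walks start at node $0$ of their component and stay on its ramps and barriers.

Let $f$ be the sequence of heights of $V$, and let $s^*<\ell$ be the first time $V$ is at node $-2$.
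Until then, $V$ uses only ramps with folds $3$ and $7$.
Throughout, it uses only ramps with folds $1,5,9$.
Raising $R(\{a-2\})$ by $4$ or lowering $R(\{a+2\})$ by $4$ gives a subpath of $D_a$.
By Lemma~\ref{lem:ramps}, each detector therefore has
\begin{itemize}
\item a walk from its start vertex with heights $f(0),\dots,f(s^*)$, and
\item walks with heights $f+4$ and $f-4$, for all times $0,\dots,\ell$.
\end{itemize}

\emph{Claim. If $s<s^*$ and $c_s$ is a wildcard, then $f(s+1)=f(s-1)$ and $c_{s+1}$ is not a wildcard.}

Let $h=f(s-1)$.
If the claim fails, one of two cases holds for some $\varepsilon=\pm1$.
In the first, $f(s+1)=h+2\varepsilon$, and we consider the run $h,\,h-\varepsilon,\,h-2\varepsilon$.
In the second, $f(s+1)=h$, $c_{s+1}$ is a wildcard and $f(s+2)=h+\varepsilon$, and we consider the run $h,\,h-\varepsilon,\,h-2\varepsilon,\,h-3\varepsilon$.
Started at time $s-1$, either run leads from $f$ to $f-4\varepsilon$.

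Follow $f$ until time $s-1$, make the run, and follow $f-4\varepsilon$ afterwards.
Colours have period $4$, so these heights satisfy every instruction of $p$.
The interval $[h-3,h+3]$ misses $\{6,7\}$ or $\{14,15\}$.
Hence one of the detectors has just one vertex at each height of this interval, and on it the three pieces join into a walk.
This walk follows $p$ and ends outside $T$, which proves the claim.

The walk $V$ first arrives at node $-2$ through heights $2,1,0$, so $c_{s^*-1}$ is not a wildcard.
Since $h\pm2$ and $h$ have different colours, the claim shows inductively that $V'$ has height $f(s)$ whenever $s<s^*$ and $c_s$ is not a wildcard.

Define a colour program $p'$ from $c_1\cdots c_{s^*}$.
Replace each wildcard $c_s$ with $s<s^*$ by the colour of height $f(s-1)$, and replace $c_{s^*}$ by the colour of height $0$, which it allows.
In $G$, the edges between different layers form a matching, and every vertex has a neighbour in its own layer.
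So if $V$ or $V'$ changes layer at a wildcard before time $s^*$, it returns at once to the same vertex, and we can reroute it within the layer.
At time $s^*-1$ both walks have height $1$ and can step down to a node.
We obtain two walks in $G$ that follow $p'$ and end at nodes, the first at node $-2$ of the clock.

No walk in $G$ following $p'$ ends on the ramp of a trap.
It would be there at height $0=f(s^*)$, and could follow the rest of $p$ by copying $f$.
Lemmas~\ref{lem:real}(2), \ref{lem:sound} and~\ref{lem:patterns} now show that $M$ accepts $x$ within $\ell$ steps.
All three items follow as before. \qed
\end{proof}

\section{Simple Programs on Sparse Networks}\label{sec:sparse}

We now show that, in sparse networks with a bounded number of colours, long paths are the only obstacle to efficient mining.
The algorithm applies the usual counting of types in graphs of bounded treedepth~\cite{NO}.

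Suppose $G$ has $k$ colours and its underlying undirected graph has no path on more than $d$ vertices.
A depth-first search forest of that graph has at most $d$ levels, and every edge joins a vertex to an ancestor.

\begin{definition}[Type and Address]
The label of a vertex records its colour, its membership in $S$ and in $T$, the depths of the ancestors to which it has an arc, and the depths of those from which it has an arc.
Its type consists of its label and the set of types of its children.
Its address is the sequence of types on the way from its root to itself.
\end{definition}

By induction on the number of levels, the number of addresses is bounded in terms of $k$ and $d$.

\begin{lemma}[Addresses]\label{lem:address}
For every colour or toset program $p$, membership of a vertex in $E_p(S)$ depends only on its address.
\end{lemma}

\begin{proof}
Let $v,v'$ have the same address, and let $uv$ be an arc.
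By induction on $|p|$, it suffices to find an arc $u'v'$ such that $u'$ has the address of $u$.
If $u$ is an ancestor of $v$, take the ancestor of $v'$ at the same depth.
The label of $v'$ provides the arc.
If $u$ is a descendant, descend from $v'$ through children of the same types as those between $v$ and $u$.
The label of the vertex reached provides the arc. \qed
\end{proof}

So $E_p(S)$ can be computed in the quotient graph whose vertices are the addresses, with an arc wherever $G$ has one between the corresponding classes.

\begin{algorithm}[h]
\caption{Address-Quotient Enumeration}\label{alg:aqe}
compute the forest, the addresses and the quotient graph\;
build the deterministic automaton of the sets of addresses reachable from $S$\;
$F_0\gets$ the states equal to $T$ (for feasibility, the non-empty subsets of $T$)\;
\For{$\ell=0,1,2,\dots$ while $F_\ell\neq\emptyset$}{
  list depth-first all programs of length $\ell$ whose prefix of length $i$ leads into $F_{\ell-i}$ for each $i$\;
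  $F_{\ell+1}\gets$ the states with a transition into $F_\ell$\;
}
\end{algorithm}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal C$ be a class of undirected graphs that is closed under subgraphs, or is closed under induced subgraphs and excludes some $K_{t,t}$ as a subgraph.
Fix $k\geq2$, and consider colour or toset programs on $k$-coloured networks whose underlying graph is promised to lie in $\mathcal C$.
\begin{enumerate}
\item If the paths in members of $\mathcal C$ have bounded length, the existence of an exact or feasible program can be decided in linear time. After linear preprocessing, all such programs can be listed in order of length, with delay $O(\ell+1)$ for a program of length $\ell$.
\item Otherwise, the existence of an exact program is $\PSPACE$-complete, shortest exact programs can have length $2^{\Omega(n)}$, and the existence of a feasible program is $\NP$-hard. This holds already for undirected networks.
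\end{enumerate}
\end{theorem}

\begin{proof}
1. Run Algorithm~\ref{alg:aqe}.
Its first line takes linear time, and its automaton has constant size.
By Lemma~\ref{lem:address}, the automaton accepts precisely the required programs, with toset instructions written as sets of colours.
The set $F_j$ consists of the states that can reach $F_0$ in exactly $j$ steps.
So the listing is correct and complete, and the depth-first search meets no dead end.
All states are reachable, so $F_\ell\neq\emptyset$ implies that there is an output of length between $\ell$ and $\ell+O(1)$.
This gives the delay.

2. By Theorems~\ref{thm:two}--\ref{thm:toset}, it suffices to show that $\mathcal C$ contains every path.
This is immediate if $\mathcal C$ is closed under subgraphs.
In the other case it follows from the theorem of Galvin, Rival and Sands~\cite{GRS}: for all $s$ and $t$, every graph with a sufficiently long path has an induced path on $s$ vertices or a subgraph $K_{t,t}$. \qed
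\end{proof}

\section{Conjunctive Queries on Paths}\label{sec:cq}

Belcak and Wattenhofer mention richer programs, such as those with memory.
A conjunctive query can be viewed as a walk that may branch and revisit remembered vertices.
A Boolean conjunctive query on directed graphs is itself a directed graph, and it is true in those graphs to which it has a homomorphism.
Some query is true in $P_1,\dots,P_m$ and false in $U$ iff the direct product $P_1\times\dots\times P_m$ has no homomorphism to $U$.
We show that this question is hard on paths by nesting folds inside one another.

\begin{definition}[Slope]
A slope of height $h\geq2$ is a graded graph with heights in $[0,h]$ that has exactly one vertex of height $0$, its foot, and exactly one of height $h$, its summit.
A path slope is a slope that is a path from its foot to its summit.
\end{definition}

\begin{definition}[Bracket]
Let $A_1,\dots,A_l$ be slopes of height $h$, with $l$ odd.
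Identify the summits of $A_1$ and $A_2$, the feet of $A_2$ and $A_3$, and so on alternately.
Raise all heights by one.
Attach a new foot to the foot of $A_1$ and a new summit to the summit of $A_l$.
The resulting slope of height $h+2$ is $\langle A_1,\dots,A_l\rangle$.
\end{definition}

Write $eA=\langle A\rangle$ and $[A,B]=\langle A,A,A,B,B\rangle$.
Let $I$ be the straight slope of whichever height is needed.
Every slope maps to $I$, and $A\otimes I=A$.
Both brackets and products preserve the relation $\to$.

\begin{lemma}[Brackets]\label{lem:bracket}
The following hold for slopes of equal height, which in items 2 and 3 are path slopes.
\begin{enumerate}
\item $\langle A_1,\dots,A_l\rangle\otimes eC=\langle A_1\otimes C,\dots,A_l\otimes C\rangle$.
\item $[A,B]\to eC$ iff $A\to C$ and $B\to C$.
\item $[A,B]\to\langle I,C,I\rangle$ iff $A\to C$ or $B\to C$.
\end{enumerate}
\end{lemma}

\begin{proof}
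Since $C$ has a single foot and a single summit, the graphs $A_i\otimes C$ are glued in the product just as the $A_i$ are.
This gives item~1.

In a map between brackets of path slopes, the interior of each member is connected and avoids the two heights at which members are glued.
It is therefore sent into a single member.
So a map from $[A,B]$ amounts to a walk of five steps from one end of the target's chain of members to the other, where step $i$ may use a member only if the $i$-th member of $[A,B]$ maps to it.
In item~2, all five steps use $C$.
In item~3, some step must use $C$.
Conversely, numbering the joints of the chain $0,\dots,3$, the walk $0,1,2,3,2,3$ uses $C$ only in step two, and $0,1,0,1,2,3$ uses it only in step four. \qed
\end{proof}

\begin{lemma}[Quantified Formulas]\label{lem:qbf}
From a quantified CNF formula $\Phi$ on $m$ variables one can construct in polynomial time path slopes $P_1,\dots,P_m,U$ of equal height with the following properties.
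The product $P=P_1\otimes\dots\otimes P_m$ satisfies $P\eqv W$ for some path slope $W$, and $P\to U$ iff $\Phi$ is true.
\end{lemma}

\begin{proof}
Let the variables be quantified in the order $x_1,\dots,x_m$.
Take the clauses as the keys, and let $X_j^b$ be the set of clauses satisfied by setting $x_j=b$.
Put
\[
P_j=e^{j-1}\bigl[e^{m-j}R(X_j^0),\;e^{m-j}R(X_j^1)\bigr].
\]
Let $U_m=R(K)$.
Let $U_{j-1}=eU_j$ if $x_j$ is universal, and $U_{j-1}=\langle I,U_j,I\rangle$ if it is existential.
Put $U=U_0$.
All these slopes have polynomial size.
For the analysis, define
\[
W_m(X)=R(X),\qquad W_{j-1}(X)=\bigl[W_j(X\cup X_j^0),\;W_j(X\cup X_j^1)\bigr],
\]
and put $W=W_0(\emptyset)$.

By Lemma~\ref{lem:ramps}, $W_m(X)\to U_m$ iff $X$ contains every clause.
By items~2 and~3 of Lemma~\ref{lem:bracket} and downward induction, $W_j(X)\to U_j$ iff the existential player can satisfy all clauses outside $X$ in the game on $x_{j+1},\dots,x_m$.
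So $W\to U$ iff $\Phi$ is true.

For $i<j$, let $P_j^i$ be $P_j$ with the $i$ outermost applications of $e$ removed.
We show by downward induction on $i$ that
\[
e^{m-i}R(X)\otimes P_{i+1}^i\otimes\dots\otimes P_m^i\;\eqv\;W_i(X).
\]
This is trivial for $i=m$.
For $i<m$, every factor except $P_{i+1}^i$ has the form $eC$.
By Lemma~\ref{lem:bracket}(1), the left side equals $[C_0,C_1]$, where
\[
C_b=e^{m-i-1}\bigl(R(X)\otimes R(X_{i+1}^b)\bigr)\otimes P_{i+2}^{i+1}\otimes\dots\otimes P_m^{i+1}.
\]
Lemma~\ref{lem:ramps} and the induction hypothesis give $C_b\eqv W_{i+1}(X\cup X_{i+1}^b)$, which completes the step.
Taking $i=0$ and $X=\emptyset$ yields $P\eqv W$. \qed
\end{proof}

\begin{theorem}[Products of Paths]\label{thm:product}
The following hold.
\begin{enumerate}
\item Deciding whether a direct product of oriented paths has a homomorphism to a given oriented path is $\PSPACE$-complete.
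\item Take any class of Boolean conjunctive queries that contains all oriented paths. Deciding whether a query in the class fits given positive and negative examples is $\PSPACE$-hard, even if all examples are oriented paths.
\item Exact colour program mining on two-coloured undirected paths is also $\PSPACE$-complete when $|S|=1$ and $T$ is unrestricted.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the slopes of Lemma~\ref{lem:qbf}, and let $h$ be their height.

1. Let $U'$ be $U$ continued from its summit by a straight descent of $h-1$ edges.
Orient all edges upwards.
On each component of $P_1\times\dots\times P_m$, the differences between the heights of the coordinates are constant.
The components on which they vanish form $P$.
On any other component, the least height of a coordinate lies in $[0,h-1]$ and defines a homomorphism to the added descent.
So if $\Phi$ is true, the product maps to $U'$.

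Conversely, if the product maps to $U'$, then so does $W$.
This map preserves heights, since $W$ is connected and spans all of $[0,h]$.
It sends the foot of $W$ to the foot of $U$ and reaches the summit of $U$ only at the end of $W$.
Hence $W\to U$, and $\Phi$ is true.

For membership we use a theorem of Hell and Zhu~\cite{HZ}: a directed graph $D$ maps to an oriented path iff every oriented path that maps to $D$ does.
To refute a homomorphism, guess an oriented walk in the product one step at a time.
Keep its current vertex and the set of possible images of its current end, and accept when that set is empty.
This takes polynomial space, and Savitch's theorem applies.

2. If $\Phi$ is false, $W$ is true in every $P_j$ and false in $U'$.
If $\Phi$ is true, no conjunctive query has this property.

3. Form a path by descending $U$, ascending and then descending each of $I,P_1,I,P_2,\dots,I,P_m$ in turn, and finally ascending $I$.
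Every foot lies on a copy of $I$.
Let $S$ consist of the foot of $U$, and let $T$ consist of all summits except that of $U$.

Suppose $\Phi$ is false.
First follow the path from $S$ to its last foot.
Every foot is then occupied, because a walk can stay behind on the adjacent copy of $I$.
Next follow the heights of $W$.
This reaches precisely the summits of the slopes to which $W$ maps, that is, $T$.

Conversely, let $p$ be exact, and let $\tau$ be the last time its trajectory is at height $0$.
The foot of $U$ is occupied at time $\tau$, again by means of $I$.
From then on, a walk ending at the summit of $P_j$ stays within the two copies of $P_j$.
Identifying the copies for each $j$, we obtain a walk in $P$ from foot to summit that follows the rest of the trajectory.
If $P\to U$, the summit of $U$ would lie in $E_p(S)$.
So $\Phi$ is false. \qed
\end{proof}

\section{Conclusion}

We have determined which sparse classes of networks admit efficient mining of graph-walking programs over a fixed number of colours.
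Unless $\mathsf{P}=\NP$, they are precisely the classes without long paths.
In particular, planarity, bounded degree and bounded treewidth do not help, separately or together.

The main observation is that two walks which must survive also protect every walk they escort.
On an undirected path this forces a program to spell out an entire linear-space computation.
A guarantee of fast mining on networks with long paths must therefore rest on more than their shape, for example on the distribution of their features.

Two questions remain open.
For feasible programs, our results do not say which classes beyond paths keep the problem in $\NP$.
We have also not classified dense hereditary classes, where complete graphs show that long paths alone no longer imply hardness.

\end{document}
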